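# Uniform Convergence of Smoothed Probabilistic Programs via Generic Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem that justifies smoothing as a way of optimising probabilistic programs with conditionals. Khajwal, Ong and Wagner showed that if a higher-order program passes their type system for guard safety, then its smoothings converge to it uniformly in the parameters and almost uniformly in the samples. Given a moment bound, the expectations therefore converge uniformly. We give a short proof of this theorem. Treating the accuracy coefficient as one more argument, we show that a typable program is continuous at accuracy coefficient 0, for each parameter and almost every trace. The exceptional traces are discarded before the program is analysed, so type soundness concerns only continuity at a single point. Uniformity then follows from compactness.

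## 1 Introduction

Variational inference for a probabilistic program leads to optimising an expectation $\mathbb E_{\mathbf s}[[\![M]\!](\boldsymbol\theta,\mathbf s)]$ over parameters $\boldsymbol\theta$. Here $[\![M]\!]$ is the value of a program $M$, and the *trace* $\mathbf s$ lists its random samples. Conditionals can make $[\![M]\!]$ discontinuous, and the reparameterisation gradient estimator may then be biased [3].

**Smoothing.** Khajwal, Ong and Wagner [2] replace every conditional by a combination of its branches, weighted by a sigmoid $\sigma_\eta$ of the guard. This yields a smooth function $[\![M]\!]_\eta$ for each accuracy coefficient $\eta>0$. Whether it approximates $[\![M]\!]$ as $\eta\searrow0$ depends on the guards.

*Example 1 (after [2]).* Consider $\mathbf{if}\ G<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1$ with $\sigma_\eta(x)=1/(1+e^{-x/\eta})$. If $G$ computes $s+\theta$ from a sample $s$, the smoothing $\sigma_\eta(s+\theta)$ tends to the right value unless $s=-\theta$. If $G$ computes $s-s$, the smoothing is always $\frac12$, whereas the program returns $1$.

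The type system of [2] excludes the second kind of guard, and their Theorem 1 establishes uniform convergence for all typable programs. Its proof carries *uniform almost uniform convergence* through every construct of the language. It uses a logical relation indexed by lists of diffeomorphisms, which also represents each guard by a piecewise analytic function.

### Informal Approach

We regard the standard semantics as the case $\eta=0$ and study the single function
$$(\eta,\boldsymbol\theta,\mathbf s)\mapsto[\![M]\!]_\eta(\boldsymbol\theta,\mathbf s).$$
On any one trace, the value of a well-typed guard is the value of an arithmetic expression that reads each sample at most once. The expression depends on the branches taken, but we do not need to know which one it is. For fixed parameters there are only countably many candidates, and by independence each is almost surely nonzero. Hence almost every trace is *generic*: none of the candidates vanishes there.

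At a generic trace, every operation the program performs, conditionals included, is continuous at the arguments it receives. The displayed function is therefore continuous at $\eta=0$. A finite cover of the parameter space turns this into the theorem.

### Contributions

We prove Theorem 1 of [2] for the whole higher-order language and all rules of its type system, without using any lemma of that paper.

1. Probability, typing and uniformity are handled separately: by Fubini's theorem, by a logical predicate for continuity at one point, and by compactness. No analytic functions, changes of variables or closure properties of almost uniform convergence are needed.
2. The proof uses less than [2] assumes. Distributions need only be atomless, and reparameterisations need only be continuous, and injective in the sample.
3. We make explicit that the theorem's hypothesis of "finite moments" has to hold uniformly in $\eta$, which is how the original proof uses it. A counterexample shows that the claim about expectations is false otherwise.

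*Outline.* Section 2 recalls the setting. Sections 3, 4 and 5 contain the three steps of the proof. We discuss related work in Section 6 and conclude in Section 7.

*Notation.* Vectors and lists are bold, juxtaposition of lists is concatenation, and $[\,]$ is the empty list. For a condition $C$, $[C]$ is $1$ if $C$ holds and $0$ otherwise.

## 2 A Language with Safe Guards

The definitions in this section are those of [2].

### 2.1 Syntax and Type System

Terms are given by
$$M::=x\mid\theta_i\mid\underline r\mid +\mid\cdot\mid-\mid{}^{-1}\mid\exp\mid\log\mid\mathbf{if}\ M<0\ \mathbf{then}\ M\ \mathbf{else}\ M\mid\mathbf{sample}_{\mathcal D}\mid\lambda x.M\mid M\,M$$
where $r\in\mathbb R$ and $\mathcal D$ is a distribution on $\mathbb R$. The term $\mathbf{transform}\ \mathbf{sample}_{\mathcal D}\ \mathbf{by}\ T$ abbreviates $T\,\mathbf{sample}_{\mathcal D}$. For an integer $k\ge1$, $k\cdot M$ and $M^k$ abbreviate the $k$-fold sum and product.

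Base types, trace types and types are
$$\iota::=R\mid R_{>0}\qquad\Sigma::=[a_1\sim\mathcal D_1,\dots,a_n\sim\mathcal D_n]\qquad\tau::=\iota^{(g,\Delta)}\mid\tau\bullet\Sigma\to\tau.$$
The $a_i$ are *names* of samples, $\Delta$ is a finite set of names, and the flag $g\in\{\mathbf t,\mathbf f\}$ says whether a value may serve as a guard. We write $\tau\to\tau'$ for $\tau\bullet[\,]\to\tau'$. A type is *safe*, and written $\rho$, if all trace types occurring in it are empty.

Subtyping at base types, $\iota^{(g,\Delta)}\sqsubseteq\iota'^{(g',\Delta')}$, holds under three conditions:

- $\iota=\iota'$ or $\iota'=R$;
- $g=g'$ or $g'=\mathbf f$;
- $\Delta\subseteq\Delta'$.

Function types with the same trace type are compared contravariantly in the argument and covariantly in the result. For contexts, $\Gamma\sqsubseteq\Gamma'$ means that each variable of $\Gamma$ occurs in $\Gamma'$ with a subtype of its type in $\Gamma$.

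We fix parameters $\theta_1,\dots,\theta_m$ of base types $\iota_1,\dots,\iota_m$ and leave them out of contexts. The judgement $\Gamma\mid\Sigma\vdash M:\tau$, written $\vdash_{\mathrm{unif}}$ in [2], has the structural rules
$$\frac{}{x:\tau\mid[\,]\vdash x:\tau}\qquad\frac{\Gamma\mid\Sigma\vdash N:\tau}{\Gamma'\mid\Sigma\vdash N:\tau'}\ (\Gamma\sqsubseteq\Gamma',\ \tau\sqsubseteq\tau')$$
$$\frac{\Gamma,x:\tau_1\mid\Sigma\vdash N:\tau_2}{\Gamma\mid[\,]\vdash\lambda x.N:\tau_1\bullet\Sigma\to\tau_2}\qquad\frac{\Gamma\mid\Sigma_1\vdash N:\tau_1\bullet\Sigma_3\to\tau_2\quad\ \Gamma\mid\Sigma_2\vdash N':\tau_1}{\Gamma\mid\Sigma_1\Sigma_2\Sigma_3\vdash N\,N':\tau_2}$$
The following axioms have empty context and empty trace type, and $\circ$ ranges over $+$ and $\cdot$:
$$\theta_i:\iota_i^{(\mathbf f,\emptyset)}\qquad\underline r:\iota^{(\mathbf f,\emptyset)}\quad(r>0\text{ if }\iota=R_{>0})$$
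$$-:R^{(g,\Delta)}\to R^{(g,\Delta)}\qquad{}^{-1}:R_{>0}^{(g,\Delta)}\to R_{>0}^{(g,\Delta)}$$
$$\exp:R^{(g,\Delta)}\to R_{>0}^{(g,\Delta)}\qquad\log:R_{>0}^{(g,\Delta)}\to R^{(g,\Delta)}$$
$$\circ:\iota^{(\mathbf f,\Delta)}\to\iota^{(\mathbf f,\Delta)}\to\iota^{(\mathbf f,\Delta)}\qquad\circ:\iota^{(\mathbf t,\Delta_1)}\to\iota^{(\mathbf t,\Delta_2)}\to\iota^{(\mathbf t,\Delta_1\cup\Delta_2)}\quad(\Delta_1\cap\Delta_2=\emptyset)$$
The remaining rules are
$$\frac{\Gamma\mid[\,]\vdash N:\iota^{(\mathbf t,\Delta)}}{\Gamma\mid[\,]\vdash k\cdot N:\iota^{(\mathbf t,\Delta)}}\qquad\frac{\Gamma\mid[\,]\vdash N:\iota^{(\mathbf t,\Delta)}}{\Gamma\mid[\,]\vdash N^k:\iota^{(\mathbf t,\Delta)}}\qquad\frac{}{\mid[b\sim\mathcal D]\vdash\mathbf{sample}_{\mathcal D}:R^{(\mathbf t,\{b\})}}$$
$$\frac{\mid[\,]\vdash T:R^{(g,\Delta)}\to R^{(g,\Delta)}}{\mid[b\sim\mathcal D]\vdash\mathbf{transform}\ \mathbf{sample}_{\mathcal D}\ \mathbf{by}\ T:R^{(\mathbf t,\{b\})}}\ (T\text{ diffeomorphic})$$
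$$\frac{\Gamma\mid\Sigma_1\vdash L:\iota^{(\mathbf t,\Delta)}\quad\ \Gamma\mid\Sigma_2\vdash N:\rho\quad\ \Gamma\mid\Sigma_3\vdash N':\rho}{\Gamma\mid\Sigma_1\Sigma_2\Sigma_3\vdash\mathbf{if}\ L<0\ \mathbf{then}\ N\ \mathbf{else}\ N':\rho}$$
The side condition on $T$ is explained below. A *program* is a term together with a derivation of $\ \mid\Sigma\vdash M:\iota^{(g,\Delta)}$.

We allow names to repeat in a trace type, which only admits more programs. In an application we list the samples of the function first, as the semantics of [2] does. The order plays no role in the proof.

### 2.2 Standard and Smoothed Semantics

The base types denote $\mathbb R$ and $\mathbb R_{>0}$, whatever their annotations. Values of type $\tau_1\bullet\Sigma\to\tau_2$ are functions $[\![\tau_1]\!]\times\mathbb R^{|\Sigma|}\to[\![\tau_2]\!]$. The following assumptions are implied by those of [2] and are in force throughout.

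**Assumption 1.** The parameter space $\boldsymbol\Theta\subseteq[\![\iota_1]\!]\times\dots\times[\![\iota_m]\!]$ is compact. Every distribution $\mathcal D$ is atomless, that is, it gives each point probability $0$.

**Assumption 2.** The functions $\sigma_\eta:\mathbb R\to[0,1]$, $\eta>0$, are continuous. For each $\delta>0$, $\sigma_\eta(x)\to[x>0]$ uniformly on $|x|>\delta$ as $\eta\searrow0$.

Define the *weights* of the two branches by
$$w^-_0(x)=[x<0],\quad w^+_0(x)=[x\ge0],\qquad w^-_\eta(x)=\sigma_\eta(-x),\quad w^+_\eta(x)=\sigma_\eta(x)\quad(\eta>0).$$
Since $w_0^\pm$ is locally constant away from $0$, Assumption 2 gives:
$$(\eta,x)\mapsto w^\pm_\eta(x)\text{ is continuous at }(0,x)\text{ whenever }x\ne0.\tag{1}$$

For $\eta\ge0$, parameters $\boldsymbol\theta$, an environment $\gamma$ and a trace $\mathbf u$, the value $[\![N]\!]_\eta(\boldsymbol\theta,\gamma,\mathbf u)$ is defined by recursion on the derivation. Variables, parameters, constants and the curried primitives have their usual meaning. Suppressing $\boldsymbol\theta$, the other clauses are
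$$\begin{aligned}
[\![\mathbf{sample}_{\mathcal D}]\!]_\eta(\gamma,[u])&=u\\
[\![\lambda x.N]\!]_\eta(\gamma,[\,])&=\big((v,\mathbf u)\mapsto[\![N]\!]_\eta(\gamma[x\mapsto v],\mathbf u)\big)\\
[\![N\,N']\!]_\eta(\gamma,\mathbf u_1\mathbf u_2\mathbf u_3)&=[\![N]\!]_\eta(\gamma,\mathbf u_1)\big([\![N']\!]_\eta(\gamma,\mathbf u_2),\mathbf u_3\big)\\
[\![\mathbf{if}\ L<0\ \mathbf{then}\ N\ \mathbf{else}\ N']\!]_\eta(\gamma,\mathbf u_1\mathbf u_2\mathbf u_3)&=w^-_\eta(y)\,[\![N]\!]_\eta(\gamma,\mathbf u_2)+w^+_\eta(y)\,[\![N']\!]_\eta(\gamma,\mathbf u_3)
\end{aligned}$$
where $y=[\![L]\!]_\eta(\gamma,\mathbf u_1)$ and functions are combined pointwise. Subtyping acts by *coercions*: inclusions at base types, and pre- and post-composition with coercions at function types. If a conditional has results in $R_{>0}$, the smoothing is defined only if $\sigma_\eta(-x)+\sigma_\eta(x)>0$, which is then understood. For the logistic sigmoid this sum is $1$.

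The standard semantics is $[\![N]\!]=[\![N]\!]_0$. In [2] the function spaces consist of quasi-Borel morphisms for $\eta=0$ and of smooth maps for $\eta>0$. We use only the equations above, so the proof can be read with those spaces or with the sets of all functions.

A term $T$ is *diffeomorphic* if, for each $\boldsymbol\theta\in\boldsymbol\Theta$, it denotes the same function $\phi_T(\boldsymbol\theta,-):\mathbb R\to\mathbb R$ for all $\eta\ge0$, and this function is a diffeomorphism. We need only its injectivity and the following routine fact.

**Lemma 1.** *For every program $M$ and $\eta>0$, $[\![M]\!]_\eta$ is continuous in $(\boldsymbol\theta,\mathbf s)$. In particular, each $\phi_T$ is continuous on $\boldsymbol\Theta\times\mathbb R$.*

In [2] this is part of the construction of the smoothed semantics. A direct verification is in Appendix A.

## 3 Generic Traces

From now on we fix a program $M$ with trace type $[a_1\sim\mathcal D_1,\dots,a_n\sim\mathcal D_n]$. Traces $\mathbf s=(s_1,\dots,s_n)$ are distributed according to $\mu=\mathcal D_1\otimes\dots\otimes\mathcal D_n$. Let $\Phi$ be the finite set consisting of $(\boldsymbol\theta,x)\mapsto x$ and the maps $\phi_T$ for all uses of the transform rule in the derivation of $M$.

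The *unary operations* are
$$-x,\quad x^{-1},\quad e^x,\quad\log|x|,\quad kx,\quad x^k\qquad(k=1,2,\dots),$$
made total by setting $0^{-1}=\log0=0$. Each is a Borel map $\mathbb R\to\mathbb R$ under which every point has finitely many preimages.

**Definition 1.** Let $\boldsymbol\theta^*\in\boldsymbol\Theta$. A *read-once expression* is built from leaves $\phi(\boldsymbol\theta^*,s_i)$, with $\phi\in\Phi$ and $1\le i\le n$, using $+$, $\cdot$ and the unary operations, so that no index $i$ occurs twice. Its *names* are the $a_i$ for which $i$ occurs. A trace is *generic for $\boldsymbol\theta^*$* if no read-once expression evaluates to $0$ on it.

**Lemma 2.** *For each $\boldsymbol\theta^*\in\boldsymbol\Theta$, almost every trace is generic for $\boldsymbol\theta^*$.*

*Proof.* There are countably many read-once expressions $X$. It therefore suffices to show, by induction on $X$, that $\mu(X=c)=0$ for every $c\in\mathbb R$.

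For a leaf, $\phi(\boldsymbol\theta^*,-)$ is injective and $\mathcal D_i$ is atomless. For a unary operation, $c$ has finitely many preimages, and the inductive hypothesis applies to each.

In $X\circ Y$ with $\circ\in\{+,\cdot\}$, the operands read disjoint sets of coordinates and so are independent. By the inductive hypothesis, $Y\ne0$ almost surely. For $y\ne0$, the equation $x\circ y=c$ has exactly one solution $x$, which $X$ attains with probability $0$. Fubini's theorem gives $\mu(X\circ Y=c)=0$. ∎

## 4 Type Soundness

Fix $\boldsymbol\theta^*\in\boldsymbol\Theta$ and a trace $\mathbf s^*$ that is generic for it. Let $A_\Delta\subseteq\mathbb R$ be the set of values at $\mathbf s^*$ of the read-once expressions whose names all lie in $\Delta$. By Definition 1:

- **(A1)** $A_\Delta$ increases with $\Delta$ and is closed under the unary operations. If $x\in A_{\Delta_1}$, $y\in A_{\Delta_2}$ and $\Delta_1\cap\Delta_2=\emptyset$, then $x+y$ and $xy$ lie in $A_{\Delta_1\cup\Delta_2}$, because expressions with no common name have no common index.
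- **(A2)** $\phi(\boldsymbol\theta^*,s^*_i)\in A_{\{a_i\}}$ for all $\phi\in\Phi$ and all $i$.
- **(A3)** $0\notin A_\Delta$.

Let $p=(\eta,\boldsymbol\theta,\mathbf s)$ range over $P=[0,\infty)\times\boldsymbol\Theta\times\mathbb R^n$, and put $p^*=(0,\boldsymbol\theta^*,\mathbf s^*)$. A *family* of type $\tau$ assigns a value of type $\tau$ to each $p\in P$. Application, coercion and arithmetic act on families pointwise in $p$.

A *selection* for a trace type with names $b_1,\dots,b_l$ is a map $p\mapsto(s_{i_1},\dots,s_{i_l})$, for fixed indices satisfying $a_{i_j}=b_j$. We define a logical predicate $\mathcal P_\tau$ on families of type $\tau$:

1. $v\in\mathcal P_{\iota^{(g,\Delta)}}$ if $v$ is continuous at $p^*$ and, in case $g=\mathbf t$, $v(p^*)\in A_\Delta$.
2. $f\in\mathcal P_{\tau_1\bullet\Sigma\to\tau_2}$ if $f(v,\mathbf u)\in\mathcal P_{\tau_2}$ for all $v\in\mathcal P_{\tau_1}$ and all selections $\mathbf u$ for $\Sigma$.

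**Lemma 3 (Fundamental).** *Let $\Gamma\mid\Sigma\vdash N:\tau$ occur in the derivation of $M$. Let $\gamma$ assign a family in $\mathcal P_{\tau'}$ to each $x:\tau'$ in $\Gamma$, and let $\mathbf u$ be a selection for $\Sigma$. Then the family*
$$p\mapsto[\![N]\!]_\eta(\boldsymbol\theta,\gamma(p),\mathbf u(p))$$
*lies in $\mathcal P_\tau$.*

*Proof.* We use induction on the derivation. Note that a selection for a concatenation of trace types splits into selections for the parts.

1. *Variables, abstractions and applications.* For a variable, the claim is the hypothesis on $\gamma$. For $\lambda x.N$, clause 2 asks for the inductive hypothesis on $N$ with environment $\gamma[x\mapsto v]$. For an application, split $\mathbf u=\mathbf u_1\mathbf u_2\mathbf u_3$, use the inductive hypotheses with $\mathbf u_1$ and $\mathbf u_2$, and apply clause 2 with $\mathbf u_3$.

2. *Subtyping.* It suffices to show that the coercion for $\tau\sqsubseteq\tau'$ maps $\mathcal P_\tau$ into $\mathcal P_{\tau'}$. At base types, $A_\Delta$ increases with $\Delta$, and the flag can change only from $\mathbf t$ to $\mathbf f$. At function types, the claim follows from clause 2 by induction on types.

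3. *Parameters, constants and arithmetic.* Parameters and constants are continuous in $p$ and have flag $\mathbf f$. The primitives and the maps $kx$ and $x^k$ are continuous on the domains given by their types, so they preserve continuity at $p^*$. If the result has flag $\mathbf t$ then so do the arguments, and (A1) gives the required membership.

4. *Samples and transformed samples.* The family is $p\mapsto\phi(\boldsymbol\theta,s_i)$, where $\phi\in\Phi$ and $a_i$ is the name $b$ in the rule. It is continuous by Lemma 1, and its value at $p^*$ lies in $A_{\{b\}}$ by (A2).

5. *Conditionals.* The inductive hypotheses give a family $y\in\mathcal P_{\iota^{(\mathbf t,\Delta)}}$ for the guard and families $v^-,v^+\in\mathcal P_\rho$ for the branches. By (A3), $y(p^*)\ne0$. By (1), the weights $c^\pm(p)=w^\pm_\eta(y(p))$ are therefore continuous at $p^*$. At that point one of them is $1$ and the other is $0$.

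   We show by induction on $\rho$ that $c^-v^-+c^+v^+\in\mathcal P_\rho$ for all $v^-,v^+\in\mathcal P_\rho$. At a base type this family is continuous at $p^*$, and its value there is $v^-(p^*)$ or $v^+(p^*)$. So clause 1 holds. At $\rho_1\to\rho_2$, applying the family to $v\in\mathcal P_{\rho_1}$ gives $c^-v^-(v,[\,])+c^+v^+(v,[\,])$, which lies in $\mathcal P_{\rho_2}$ by the claim for $\rho_2$. ∎

Taking $N=M$ and the selection $p\mapsto\mathbf s$, we obtain:

**Proposition 1.** *If $\mathbf s^*$ is generic for $\boldsymbol\theta^*$, then $(\eta,\boldsymbol\theta,\mathbf s)\mapsto[\![M]\!]_\eta(\boldsymbol\theta,\mathbf s)$ is continuous at $(0,\boldsymbol\theta^*,\mathbf s^*)$.*

## 5 Uniform Convergence

**Definition 2.** Functions $f_\eta:\boldsymbol\Theta\times\mathbb R^n\to\mathbb R$ converge to $f$ *uniformly almost uniformly* if for every $\epsilon>0$ there is $\eta_0>0$ with the following property. For each $\boldsymbol\theta\in\boldsymbol\Theta$ there is a set $U$ with $\mu(U)<\epsilon$ such that
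$$|f_\eta(\boldsymbol\theta,\mathbf s)-f(\boldsymbol\theta,\mathbf s)|<\epsilon\qquad\text{for all }0<\eta<\eta_0\text{ and }\mathbf s\notin U.$$

The definition in [2] bounds the measure and the error by null sequences $\delta_k$ and $\epsilon_k$. The two forms are equivalent; to obtain theirs, take $\epsilon=\delta_k=\epsilon_k=1/k$.

**Theorem 1 (Khajwal, Ong and Wagner).** *Let $\ \mid\Sigma\vdash M:R^{(g,\Delta)}$. Then $[\![M]\!]_\eta$ converges to $[\![M]\!]$ uniformly almost uniformly.*

*Suppose in addition that these functions are integrable in $\mathbf s$ and that, for some constant $C$,*
$$\mathbb E_{\mathbf s\sim\mu}\Big[\big|[\![M]\!]_\eta(\boldsymbol\theta,\mathbf s)-[\![M]\!](\boldsymbol\theta,\mathbf s)\big|^2\Big]\le C\tag{2}$$
*for all $\boldsymbol\theta\in\boldsymbol\Theta$ and all sufficiently small $\eta>0$. Then, uniformly in $\boldsymbol\theta\in\boldsymbol\Theta$,*
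$$\mathbb E_{\mathbf s\sim\mu}\big[[\![M]\!]_\eta(\boldsymbol\theta,\mathbf s)\big]\to\mathbb E_{\mathbf s\sim\mu}\big[[\![M]\!](\boldsymbol\theta,\mathbf s)\big]\qquad\text{as }\eta\searrow0.$$

*Proof.* Put $d(\eta,\boldsymbol\theta,\mathbf s)=|[\![M]\!]_\eta(\boldsymbol\theta,\mathbf s)-[\![M]\!]_0(\boldsymbol\theta,\mathbf s)|$ and let $\epsilon>0$. For $\boldsymbol\theta^*\in\boldsymbol\Theta$ and $r>0$, let $W_r(\boldsymbol\theta^*)$ be the interior of
$$\{\mathbf s\mid d(\eta,\boldsymbol\theta,\mathbf s)<\epsilon\text{ for all }0<\eta<r\text{ and all }\boldsymbol\theta\in\boldsymbol\Theta\text{ with }\|\boldsymbol\theta-\boldsymbol\theta^*\|<r\}.$$
These open sets increase as $r\searrow0$. If $\mathbf s^*$ is generic for $\boldsymbol\theta^*$, then $d<\epsilon$ on a neighbourhood of $(0,\boldsymbol\theta^*,\mathbf s^*)$ by Proposition 1, so $\mathbf s^*$ lies in one of them. By Lemma 2, their union has measure $1$. Hence there is a radius $r(\boldsymbol\theta^*)>0$ with $\mu(W_{r(\boldsymbol\theta^*)}(\boldsymbol\theta^*))>1-\epsilon$.

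By compactness, finitely many of the open balls with centre $\boldsymbol\theta^*$ and radius $r(\boldsymbol\theta^*)$ cover $\boldsymbol\Theta$. Let $\eta_0$ be the least of their radii. Given $\boldsymbol\theta$, choose one of these balls containing it, with centre $\boldsymbol\theta^*$, and let $U$ be the complement of $W_{r(\boldsymbol\theta^*)}(\boldsymbol\theta^*)$. This satisfies Definition 2.

Finally, let $\eta<\eta_0$ be small enough for (2). For every $\boldsymbol\theta$, with $U$ as above, the Cauchy–Schwarz inequality bounds the difference of the expectations by
$$\mathbb E\big[d\cdot[\mathbf s\notin U]\big]+\mathbb E\big[d\cdot[\mathbf s\in U]\big]\le\epsilon+\sqrt{C\epsilon}.$$
The bound does not depend on $\boldsymbol\theta$, and $\epsilon$ was arbitrary. ∎

*Discussion of the Moment Hypothesis.* In [2] the additional hypothesis is phrased as $[\![M]\!]_\eta$ and $[\![M]\!]$ having finite moments. The proof there (Appendix D.1) uses it precisely as inequality (2), with one constant for all $\eta$ and $\boldsymbol\theta$. It cannot be read as a condition on each $\eta$ separately. Appendix B gives a typable program for which $[\![M]\!]=0$ and every $[\![M]\!]_\eta$ is bounded, but the expectations do not tend to $0$.

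## 6 Related Work

The language, the type system and Theorem 1 are due to [2], as is the idea of preventing cancellation in guards by requiring disjoint dependencies. Wagner's thesis [8] gives an extended account of this line of work.

The proof in [2] shows that guards are almost surely nonzero by maintaining piecewise analytic representations and appealing to the theorem on zero sets of analytic functions [5]. It propagates uniform almost uniform convergence using a tail estimate, a change of variables, and closure lemmas for sigmoids and for continuously differentiable maps. Here Lemma 2 replaces the analytic argument. No pieces have to be tracked, since at the single point $p^*$ a conditional returns one of its branches. The estimates and closure lemmas give way to the fact that continuity is preserved by composition.

Wagner, Khajwal and Ong [9, Proposition 5.4] later proved uniform convergence of both objectives and gradients. They work with a first-order language, polynomially bounded primitives and Schwartz densities, and they require the functions used in guards to be nonzero almost everywhere. Their result does not cover the higher-order type system treated here, and ours says nothing about gradients.

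The techniques we combine have precedents. Our predicate is an open logical relation in the style of Barthe, Crubillé, Dal Lago and Gavazzo [1], who use such relations to prove continuity properties of higher-order programs, including programs with conditionals. Generic traces play a role similar to the stable points of Mazza and Pagani [4], who prove automatic differentiation correct at those points and show separately that the remaining points are negligible. The covering argument in Section 5 is the classical one behind uniform laws of large numbers for integrands that are almost surely continuous at each parameter; see Tauchen [7] and Newey and McFadden [6, Lemma 2.4].

## 7 Conclusion and Future Directions

Uniform convergence of the smoothings follows from a pointwise fact: a program with safe guards is jointly continuous in accuracy coefficient, parameters and samples at $\eta=0$ and any generic trace. Independence shows that almost all traces are generic, and compactness supplies the uniformity.

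*Future Directions.* The covering argument gives no rate of convergence. Bounds on the probability that a read-once expression is close to $0$ might provide one, and so guide the choice of $\eta$. It would also be interesting to see how far the argument extends to recursive programs.

## A Supplementary Materials for Section 2

*Proof of Lemma 1.* Fix $\eta>0$ and any point $p^*$ of $P=\{\eta\}\times\boldsymbol\Theta\times\mathbb R^n$. Define $\mathcal P_\tau$ as in Section 4, but with this $P$ and $p^*$, and with $A_\Delta=\mathbb R$ for all $\Delta$. At base types the predicate now says only that a family is continuous at $p^*$.

The induction of Lemma 3 goes through without appeal to Lemma 1:

- Cases 1–3 are unchanged, since (A1) holds trivially.
- In case 4, a sample is a coordinate of $p$ and hence continuous. For a transformed sample, apply the inductive hypothesis for $T$ to that coordinate.
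- In case 5, the weights are continuous at $p^*$ because $\sigma_\eta$ is continuous. The induction on $\rho$ now needs nothing more.

Thus $[\![M]\!]_\eta$ is continuous at every point. For the second claim, note that $\phi_T$ is the smoothing of the program $\mathbf{transform}\ \mathbf{sample}_{\mathcal D}\ \mathbf{by}\ T$. ∎

## B Supplementary Materials for Section 5

*Example 2 (Finite moments for each $\eta$ do not suffice).* Let $\sigma(x)=1/(1+e^{-x})$ and $\sigma_\eta(x)=\sigma(x/\eta)$. Let $\mathcal L$ be the logistic distribution, which has distribution function $\sigma$ and finite moments of all orders. Put
$$\begin{aligned}
B&\equiv\mathbf{if}\ x<0\ \mathbf{then}\ (\mathbf{if}\ x<0\ \mathbf{then}\ \underline{-1}\ \mathbf{else}\ \underline1)\ \mathbf{else}\ \underline0,\\
M&\equiv(\lambda x.\ x^{-1}\cdot B)\,(\exp\ \mathbf{sample}_{\mathcal L}).
\end{aligned}$$
Giving $x$ the type $R_{>0}^{(\mathbf t,\{a\})}$, we derive $\ \mid[a\sim\mathcal L]\vdash M:R^{(\mathbf f,\{a\})}$. Since $x$ is positive, $[\![M]\!]=0$. On the other hand,
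$$[\![M]\!]_\eta(s)=\frac1\eta\,h\!\left(\frac{e^s}\eta\right),\qquad h(z)=\frac{\sigma(-z)\,(\sigma(z)-\sigma(-z))}{z}=\sigma(-z)\,\frac{\tanh(z/2)}z.$$
For $z>0$ we have $0<h(z)\le\frac14$. So each $[\![M]\!]_\eta$ is bounded and has finite moments of all orders.

The function $h$ is continuous and positive, and it tends to $\frac14$ as $z\searrow0$. Hence $h\ge c$ on $(0,1]$ for some $c>0$. Therefore
$$\mathbb E\big[[\![M]\!]_\eta\big]\ge\frac c\eta\,\mu(e^s\le\eta)=\frac c\eta\,\sigma(\log\eta)=\frac c{1+\eta},$$
and these expectations do not tend to $\mathbb E[[\![M]\!]]=0$.
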